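# Stein Shrinkage for Batch Normalization under White-Box Attacks: Dominance and Its Exact Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** James–Stein (JS) shrinkage of batch normalization (BN) statistics has been reported to help under FGSM and PGD attacks. The accompanying theory treats perturbations that are independent of the data, which these attacks are not. We study the estimation of $p$ channel means against an attacker who sees the data, the true mean and the estimator, and who picks the worst perturbation in a norm ball. For large $p$, the positive-part JS estimator strictly dominates the sample mean under $\ell_\infty$ attacks at all budgets up to $e^{cp}$, without knowing the budget. No other $\ell_q$ norm has this property. In $\ell_2$, dominance ends at a budget asymptotic to $c_*p$, with an explicit $c_*$. We then solve the $\ell_2$ problem over all estimators. Only the sample mean is minimax at every budget. An estimator whose clean risk at one point is at most $(1-\gamma)^2p$ can stay minimax up to budget $e^{pI(\gamma)+o(p)}$ and no further. The exponent $I$ is explicit, and a limited-translation JS rule attains it.

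**Keywords:** James–Stein estimator, Admissibility, Batch normalization, White-box attacks, Limited translation

## 1 Introduction

A BN layer (Ioffe and Szegedy, 2015) estimates one mean per channel from a single batch. Estimating many means at once is the setting of Stein's paradox, and Khoshsirat and Kambhamettu (2024) found that shrinking the batch statistics improves accuracy. Ivolgina, Fletcher and Vemuri (2025) asked whether the advantage survives adversarial attacks. They reported large gains under FGSM (Goodfellow et al., 2015) and PGD (Madry et al., 2018).

Their dominance theorem concerns a centered sub-Gaussian perturbation that is independent of the data. Its proof applies Jensen's inequality to an inverse moment in the reverse direction, and we do not rely on it. In any case, FGSM and PGD lie outside that model, because they are computed from the data, the target and the procedure under attack.

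*We ask whether shrinkage still dominates when each estimator faces the worst attack against itself, and how large that attack may be.* The attacker has two new openings. It can line up its perturbation with the shrinkage bias, and it can steer the data to where that bias is largest. Moreover, the positive-part JS rule has Lipschitz constant 2, so it can amplify a perturbation.

### 1.1 A Brief Note on Shrinkage under Perturbed Noise

Without an attack, the Gaussian sample mean is inadmissible exactly when $p\ge3$ (Stein, 1956; James and Stein, 1961). The positive-part rule is due to Baranchik (1964). Brown (1966) treated general location families, and Fathi et al. (2022) obtained high-dimensional guarantees for non-Gaussian noise. In these works the noise law does not respond to the estimator.

The closest work with a responding attacker that we know is that of Chao and Dobriban (2023). They prove exact minimaxity of the sample mean under Wasserstein contamination, using a perturbation along the realized noise. Their question is the value of the minimax risk, whereas ours is whether the minimax rule can be improved.

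Trade-offs between clean and adversarial accuracy are known in regression (Javanmard et al., 2020), and adaptation to an unknown bound on a fixed bias is studied by Armstrong et al. (2023). The idea of capping the displacement of a shrinkage rule belongs to Efron and Morris (1971, 1972).

### 1.2 Relevance of Worst-Case Risk to BN

Suppose a layer receives $n$ independent vectors from $\mathcal N_p(\mu,\sigma^2I)$, with $\sigma$ known. An attacker moves each vector by at most $\varepsilon_0$ in the $\ell_q$ norm. The possible displacements of the batch mean then fill exactly the $\ell_q$ ball of radius $\varepsilon_0$.

Dividing the batch mean by its standard error gives unit noise and budget $\varepsilon=\varepsilon_0\sqrt n/\sigma$. Since $n$ counts spatial positions as well as images, a small $\varepsilon_0$ can give a large $\varepsilon$. A theory for small budgets alone would therefore be of little use.

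Section 2 defines the risk and the estimators. Section 3 states the results with sketches, and Section 4 discusses their scope. Complete proofs are in Appendix A.

## 2 Stein's Shrinkage Applied to an Attacked Batch

Let $X=\theta+G$ with $G\sim\mathcal N_p(0,I)$, and write $|\cdot|$ for the Euclidean norm. The worst-case risk of a Borel estimator $\delta:\mathbb R^p\to\mathbb R^p$ is
$$R_\varepsilon(\delta,\theta)=\mathbb E\sup_{\|y\|_q\le\varepsilon}|\delta(X+y)-\theta|^2 .$$
The supremum is universally measurable, and $R_0$ is the usual clean risk. The sample mean $\delta^0(z)=z$ has constant risk. For $q=\infty$, its worst attack is $y=\varepsilon\,\mathrm{sgn}(X-\theta)$, which is exactly FGSM.

The untruncated JS estimator has infinite risk for every $\varepsilon>0$, since with positive probability the attacker can reach its pole. For $p\ge3$, $a=p-2$ and $0<\gamma\le1$, we therefore use
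$$\delta^\gamma(z)=(1-b(z))\,z,\qquad b(z)=\min\Big\{1,\ \frac{\gamma\sqrt p}{|z|},\ \frac{a}{|z|^2}\Big\}.$$
The case $\gamma=1$ is the positive-part rule $\delta^+(z)=(1-a/|z|^2)_+z$. For $\gamma<1$, the displacement is capped at $\gamma\sqrt p$. None of these rules depends on $\varepsilon$ or $q$.

An estimator should do no harm whether or not an attack occurs. Accordingly, define its *tolerance* by
$$T_q(\delta)=\sup\{T\ge0:\ R_\varepsilon(\delta,\theta)\le R_\varepsilon(\delta^0,\theta)\ \text{ for all }\theta\text{ and all }\varepsilon\in[0,T]\},$$
with $\sup\emptyset=0$.

## 3 Dominance of Stein Shrinkage in the Presence of White-Box Attacks

### 3.1 The Critical Dimension

We first show that a bounded budget leaves the critical dimension unchanged.

> **Theorem 1.** Let $q\in\{2,\infty\}$.
>
> (a) At every budget, $\delta^0$ is minimax, and it is admissible if $p\le2$.
>
> (b) Let $p\ge3$ and $T<\infty$. For all large $B$, the estimator $z-az/(B+|z|^2)$ has strictly smaller risk than $\delta^0$ for every $\theta$ and every $\varepsilon\le T$.

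Thus the tolerance is the budget up to which an estimator stays minimax. The rule in (b) has the form used by Stein (1956). It depends on $T$ and gains very little, so we turn to rules with a substantial gain.

### 3.2 Dominance of the JS-estimator under $\ell_\infty$ Attacks

> **Theorem 2.** There are absolute constants $c>0$ and $p_0$ such that, for $q=\infty$ and $p\ge p_0$,
> $$R_\varepsilon(\delta^+,\theta)<R_\varepsilon(\delta^0,\theta)\qquad\text{for all }\theta\in\mathbb R^p\text{ and }0\le\varepsilon\le e^{cp}.$$
> Moreover, $T_\infty(\delta^+)\le5^p$.

In this range, $\delta^+$ under any attack, including PGD with any number of steps, has smaller mean squared error than the sample mean under FGSM.

*Sketch of the proof.* Once the shrinkage factor is fixed, a Lagrange multiplier splits the attacker's problem into scalar problems. A scalar inequality and Gaussian concentration show that steering into the strongly shrunk region is unprofitable, except with exponentially small probability. The remaining competitive attacks are nearly orthogonal to $\theta$, and shrinkage gains against them. $\square$

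### 3.3 The Breakdown of the JS-estimator in Other Norms

Let $\xi\sim\mathcal N(0,1)$ and $\chi\sim\mathcal N(0,\frac12)$ be independent, and put
$$\Psi(x)=\mathbb E\big(-\xi-|x+\xi|-\chi\big)_+,\qquad c_*=\frac1{2\sup_{x\in\mathbb R}\Psi(x)} .$$
Rough quadrature, which the proofs do not use, gives $c_*\approx1.8$.

> **Theorem 3.** (a) $T_2(\delta^+)/p\to c_*$ as $p\to\infty$.
>
> (b) Let $1\le q<\infty$ and $q\ne2$. There is $C_q$ such that, for all large $p$, the rule $\delta^+$ is worse than $\delta^0$ at some $\theta$ when the attack ball has Euclidean radius $C_q\sqrt p$.

*Sketch of the proof.* In $\ell_2$ only two attacks compete asymptotically. One follows the noise, and the other heads for the sphere $|z|^2=a$, where the displacement is largest. Their errors agree to leading order, so Gaussian fluctuations decide between them and determine $c_*$. Part (b) uses explicit attacks. $\square$

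### 3.4 The Optimal Trade-off among All Estimators

Capping the displacement raises the $\ell_2$ tolerance from linear to exponential, and it does so at the best possible rate. For $0<\gamma<1$, define
$$I(\gamma)=\frac{k^2-1}{2}+\frac12\log\frac k\gamma,\qquad k=\frac{\gamma+\sqrt{\gamma^2+8}}4 .$$

> **Theorem 4.** (a) If $p\ge3$ and $T_2(\delta)=\infty$, then $\delta=\delta^0$.
>
> (b) For $0<\gamma<1$, with the supremum taken over all estimators,
> $$\lim_{p\to\infty}\frac1p\log\ \sup\big\{T_2(\delta):\ R_0(\delta,0)\le(1-\gamma)^2p\big\}=I(\gamma)>0 .$$
>
> (c) The rule $\delta^\gamma$ satisfies $R_0(\delta^\gamma,0)/p\to(1-\gamma)^2$ and $p^{-1}\log T_2(\delta^\gamma)\to I(\gamma)$.

For example, removing three quarters of the clean risk at the origin permits the exponent $I(1/2)\approx0.117$.

*Sketch of the proof.* A clean gain forces a displacement of length at least $\gamma\sqrt p$ at some point. Place $\theta$ about one budget away from that point, so that the displacement points away from $\theta$. With probability about $e^{-pI(\gamma)}$, the attacker can move the data to that point and add a loss of at least the order of $\varepsilon$. Clean minimaxity makes the displacement too small elsewhere to repay this loss. Against $\delta^\gamma$, these rare events are the attacker's only real opportunity. $\square$

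## 4 Discussion and Conclusion

For the $\ell_\infty$ attacks common in practice, positive-part shrinkage of the batch mean needs no modification in high dimension. For $\ell_2$ attacks, its displacement should be capped, and Theorem 4 gives the exact exponential rate obtained from each cap. At large budgets the gain we prove is a small fraction of the risk. The guarantee there is that the clean improvement costs nothing in robustness.

We have not computed $c$ or $p_0$. The results assume a known common variance, and they concern estimation error rather than the accuracy of a trained network.

The variance rule used by Ivolgina et al. has no analogue of Theorem 2. That rule replaces a multiple $\kappa S_i$ of each sample variance by $\kappa S_i+cV$, where $V$ is their geometric mean. As the true variances tend to zero, the worst $\ell_\infty$ attack drives every $S_i$ to the same maximal value $v>0$. The two risks then tend to $p\kappa^2v^2$ and $p(\kappa+c)^2v^2$, so no $c>0$ gives dominance.

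## Appendix A. Proofs

### A.1 Notation and Two Lemmas

Except in the proof of Theorem 3(b), we take $q\in\{2,\infty\}$. Let $q'$ be the conjugate exponent and $m=\sqrt{2/\pi}$. Let $\varrho$ be the Euclidean radius of the attack ball, so that $\varrho=\varepsilon$ for $q=2$ and $\varrho=\varepsilon\sqrt p$ for $q=\infty$. Put
$$\psi(w)=\max_{\|y\|_q\le\varepsilon}|w+y|^2=|w|^2+2\varepsilon\|w\|_{q'}+\varrho^2,\qquad M=\psi(G),\qquad ps^2=\mathbb EM .$$
Thus $ps^2$ is the risk of $\delta^0$, and
$$s\ge1,\qquad (s-1)\sqrt p\le\varrho\le s\sqrt p,\qquad |\sqrt M-\varrho|\le|G|. \tag{1}$$
The almost surely unique worst error for $\delta^0$ is $N^*=G+\varepsilon G/|G|$ for $q=2$, and $N^*=G+\varepsilon\,\mathrm{sgn}\,G$ for $q=\infty$. It is symmetric and has covariance $s^2I$.

Write $\theta=ru$ with $r\ge0$ and $|u|=1$. For an estimator $\delta$ and an attack $y$, set
$$N=G+y,\quad z=\theta+N,\quad g=g(z)=z-\delta(z),\quad D=M-|N|^2\ge0,\quad L=|N-g|^2 .$$
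Then
$$L-M=-D-2N\cdot g+|g|^2. \tag{2}$$
For continuous $\delta$, fix a measurable optimal attack and let $W$ be the value of $(L-M)/p$ at that attack. The risk difference is then $p\,\mathbb EW$.

**Lemma 5.** For all $v\in\mathbb R^p$, $\ \mathbb E\psi(G+v)\le ps^2+s|v|^2$.

*Proof.* The even function $t\mapsto\mathbb E|G_1+t|$ equals $m$ at $0$ and has second derivative at most $m$. Hence
$$\mathbb E|G_1+t|\le m(1+t^2/2). \tag{3}$$
Sum (3) over coordinates when $q'=1$, and average it over directions when $q'=2$. In both cases,
$$\mathbb E\|G+v\|_{q'}\le\Big(1+\frac{|v|^2}{2p}\Big)\mathbb E\|G\|_{q'}.$$
The resulting coefficient of $|v|^2$ is $1+\varepsilon\mathbb E\|G\|_{q'}/p=\mathbb E[G\cdot N^*]/p$, which is at most $s$ by Cauchy–Schwarz. $\square$

**Lemma 6.** For any measurable attack and any event $\mathcal E$, with $d=\mathbb E[D;\mathcal E]$,
$$\mathbb E[(u\cdot N)^2;\mathcal E]\le Cps^2\big(p^{-1/2}+\sqrt{d/(ps)}\big).$$

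*Proof.* For $t>0$, let $H=\psi(G+tu)+\psi(G-tu)-2M$. Convexity gives $H\ge0$, and Lemma 5 gives $\mathbb EH\le2st^2$.

Test one of the two maxima with $N$ and the other with $N^*$, in both orders. This gives $2t|u\cdot(N-N^*)|\le D+H$. Optimizing over $t$ yields $\mathbb E[|u\cdot N|;\mathcal E]\le s+\sqrt{2sd}$. To finish, use (1) and
$$(u\cdot N)^2\le2(u\cdot G)^2+2\varrho\,(|u\cdot N|+|u\cdot G|).\qquad\square$$

### A.2 Proof of Theorem 1

(a) We use the method of Blyth (1951) with squared weights, as in Brown and Hwang (1982) and Eaton (1992). Let $h$ be Lipschitz with compact support, and write $h_\pm=h(z\pm N^*)$. Restrict the attacker to $N^*$, substitute $z=\theta+N^*$, and maximize over $g(z)$ pointwise. This gives
$$\int h(\theta)^2\big(ps^2-R_\varepsilon(\delta,\theta)\big)\,d\theta\le\int\frac{|\mathbb E[N^*h_-^2]|^2}{\mathbb Eh_-^2}\,dz .$$
By symmetry, $\mathbb E[N^*h_-^2]=\frac12\mathbb E[N^*(h_--h_+)(h_-+h_+)]$. By Cauchy–Schwarz, the right side above is therefore at most
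$$\int\mathbb E[M(h_--h_+)^2]\,dz\le4\,\mathbb EM^2\int|\nabla h|^2 .$$
Dilating $h$ proves minimaxity.

For $p\le2$, we can take $h=1$ on any given ball with $\int|\nabla h|^2$ arbitrarily small. So a risk function bounded by $ps^2$ equals $ps^2$ almost everywhere. Such a risk function is continuous. Indeed, $\sup_y|\delta(x+y)|^2$ is integrable under every $\mathcal N(\theta,I)$, and for $\theta$ in a cube these densities are bounded by a multiple of their sum over the vertices. Dominated convergence gives continuity, and admissibility follows.

(b) Suppose not. Then there is a sequence of triples $(B,\theta,\varepsilon)$ with $B\to\infty$, $\varepsilon\le T$ and nonnegative risk difference. Put $\ell^2=B+r^2$ and $v=g(\theta)=a\theta/\ell^2$. Pass to a subsequence along which $\varepsilon$ converges and $\theta/\ell\to w$, where $|w|\le1$.

Differentiating $g$ shows that, locally uniformly in $N$,
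$$\ell^2\big(g(\theta+N)-v\big)\to a\big(N-2(w\cdot N)w\big).$$
The left side is bounded by $C_p(1+|N|)^3$, because $\|\nabla g(z)\|\le C_p/(B+|z|^2)$ and $\ell^2\le2(B+|\theta+N|^2)(1+|N|^2)$.

Since $\sup|g|\to0$, the optimal attack has $D\to0$. By compactness and uniqueness, its $N$ converges almost surely to the $N^*$ of the limiting budget. Expand $L$ around $|N-v|^2\le\psi(G-v)$. Lemma 5 and dominated convergence give, with $s$ evaluated at the limiting budget,
$$\limsup\ \ell^2p\,\mathbb EW\le sa^2|w|^2-2as^2(p-2|w|^2)\le a^2(s-2s^2)<0 .$$
This is a contradiction. $\square$

### A.3 A Common Reduction

Here $\delta=\delta^\gamma$ with $\gamma\in(0,1]$ fixed. We have $g=bz$, $\ b|z|^2\le p$ and $|g|\le\min(\gamma\sqrt p,\,a/|z|)$. By (1) and (2),
$$W\le2s+1+2|G|/\sqrt p. \tag{4}$$

**Lemma 7.** There is $\Lambda=\Lambda(\gamma)$ such that, for all large $p$, we have $\mathbb EW<0$ whenever $\varepsilon\ge0$ and $r\ge\Lambda s\sqrt p$.

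*Proof.* Take $\Lambda\ge\max(8,2/\gamma)$ and let $\mathcal E=\{\sqrt M\le r/2\}$. Off $\mathcal E$ we have $|G|\ge r/4$, so $\mathbb P(\mathcal E^c)\le e^{-r^2/128}$. All quantities below are polynomially bounded in $r+|G|$, so their expectations on $\mathcal E^c$ are $O(r^{-2})$.

On $\mathcal E$, every attack has $|z|\ge r/2$, and hence $g=az/|z|^2$. With $v=au/r$, Taylor's formula gives
$$g=v+\frac a{r^2}\big(N-2(u\cdot N)u\big)+O(aM/r^3).$$
Therefore
$$L\le\psi(G-v)-\frac{2a}{r^2}\big(M-D-2(u\cdot N)^2\big)+\frac{Ca}{r^3}\big(M^{3/2}+a\sqrt M\big).$$
Comparing the optimal attack with $N^*$ in (2) gives $D\le8a\sqrt M/r+4a^2/r^2$ on $\mathcal E$. Thus $\mathbb E[D;\mathcal E]\le Cp/\Lambda$. Lemmas 5 and 6 now yield
$$p\,\mathbb EW\le\frac a{r^2}\Big(sa-2ps^2+Cps^2\big(p^{-1/2}+\Lambda^{-1/2}\big)\Big)$$
with $C$ absolute. Since $sa\le ps^2$, this is negative for large $\Lambda$ and $p$. $\square$

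Suppose that strict dominance over a proposed range of budgets fails for infinitely many $p$. By Lemma 7, it fails along a sequence of triples $(p,\varepsilon,\theta)$ with
$$p\to\infty,\qquad \frac r{s\sqrt p}\to\lambda\in[0,\Lambda],\qquad\text{and either } s \text{ bounded or } s\to\infty. \tag{5}$$
So it suffices to prove $\limsup\mathbb EW<0$ along every such sequence. When $s$ is bounded, (4) makes $W_+$ uniformly integrable. In that case it is enough to find $c>0$ with $\mathbb P(W\le-c)\to1$. The next lemma handles $s\to\infty$.

**Lemma 8.** Assume (5) with $s\to\infty$, and fix $\eta>0$.

(i) On the event that the optimal attack has $|z|\ge\eta s\sqrt p$,
$$W\le C_\eta(1+|G|/\sqrt p)\qquad\text{and}\qquad W\le-\frac2{1+\lambda^2}+o_{\mathbb P}(1).$$

(ii) Suppose there are events $\mathcal B$ with $s\,\mathbb P(\mathcal B)\to0$, off which every attack with $L\ge M-p$ has $|z|\ge\eta s\sqrt p$. Then $\limsup\mathbb EW<0$.

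*Proof.* (i) On this event, $g=az/|z|^2$ for large $s$, and $|g|\le\sqrt p/(\eta s)$. By (2),
$$W\le-D/p+C_\eta(1+|G|/\sqrt p).$$
This proves the first bound. It also proves the second where $D>p\sqrt s$.

Where $D\le p\sqrt s$, Lemma 6 gives $u\cdot N=o_{\mathbb P}(s\sqrt p)$, and (1) gives $|N|^2=ps^2(1+o_{\mathbb P}(1))$. Hence
$$N\cdot z=ps^2(1+o_{\mathbb P}(1)),\qquad |z|^2=ps^2(1+\lambda^2+o_{\mathbb P}(1)).$$
Substituting in (2) gives the second bound.

(ii) By (4), $\mathbb E[W_+;\mathcal B]\le3s\,\mathbb P(\mathcal B)+2\,\mathbb P(\mathcal B)^{1/2}\to0$. Off $\mathcal B$, either $W<-1$ or (i) applies. Uniform integrability gives $\limsup\mathbb EW\le-\min\{1,2/(1+\lambda^2)\}$. $\square$

### A.4 Proof of Theorem 2

Here $q=\infty$ and $\delta=\delta^+$. We have $s^2=1+2m\varepsilon+\varepsilon^2$ and $s\le1+\varepsilon\le2s$. For $\beta\in[0,1]$, define
$$\Phi_\beta(N)=|N|^2-2\beta N\cdot z-\varepsilon\beta^2|z|^2+(1+\varepsilon)\beta p,\qquad z=\theta+N .$$
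Since $b|z|^2\le p$, every attack satisfies $L\le\Phi_{b(z)}(N)$. For fixed $\beta$, the function $\Phi_\beta$ is a sum over coordinates.

**Lemma 9.** For all $\theta$, $\varepsilon$ and $\beta$,
$$\mathbb E\max_{\|y\|_\infty\le\varepsilon}\Phi_\beta(G+y)\le ps^2-0.09\,\beta p(1+\varepsilon).$$

*Proof.* By separability we may take $p=1$. For $\varepsilon=0$ the left side is $1-\beta$, so assume $\varepsilon>0$. Let $y=y(G)$ be a maximizer, and put $\mu=|\mathbb Ey|$ and $A=1-2\beta-\varepsilon\beta^2$. The left side equals
$$A\,\mathbb EN^2-2(1+\varepsilon\beta)(\beta\theta)\,\mathbb Ey-\varepsilon(\beta\theta)^2+(1+\varepsilon)\beta .$$
Completing the square in $\beta\theta$ bounds it by
$$F=A\,\mathbb EN^2+(1-A+1/\varepsilon)\mu^2+(1+\varepsilon)\beta .$$

*Case 1: $A\ge0$.* By (3), $\mathbb E[(G+t)y]\le\varepsilon m(1+t^2/2)$. Take $t=\mathbb Ey/(\varepsilon m)$ and put $x=\mu^2/\varepsilon^2\in[0,1]$. This gives $\mathbb EN^2\le s^2-\varepsilon x/m$, so
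$$s^2-F\ge(1-A)(s^2-\varepsilon^2x)+\varepsilon x(A/m-1)-(1+\varepsilon)\beta .$$
The right side is affine in $x$, and $1-A\ge2\beta$. At $x=0$ it is at least $\beta(1+\varepsilon)$, because $s^2\ge1+\varepsilon$. At $x=1$ it is at least
$$\beta+\varepsilon\big[(1-A)(2m-\tfrac32)+A(\tfrac1m-1)\big]\ge\beta+0.09\,\varepsilon .$$

*Case 2: $A<0$.* Write $F=A\operatorname{Var}N+(1+1/\varepsilon)\mu^2+(1+\varepsilon)\beta$. Put $S=\mathrm{sgn}\,G$ and $d=\varepsilon-\mu$. One of the nonnegative variables $\varepsilon\pm y$ has mean $d$, so $|\mathbb E[Sy]|\le d$. From $\operatorname{Var}(N-S/2)\ge0$ we obtain
$$\operatorname{Var}N\ge m-d-\tfrac14\ge\tfrac12-d .$$
Also $|A|\le1+\varepsilon$ and $(1+1/\varepsilon)\mu^2\le(1+\varepsilon)(\varepsilon-d)$. Hence
$$F\le\frac A2+(1+\varepsilon)(\varepsilon+\beta)=\frac12+\varepsilon^2+\varepsilon\Big(1+\beta-\frac{\beta^2}2\Big)\le s^2-\frac12-0.09\,\varepsilon .\qquad\square$$

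The attacker chooses $b(z)$ after seeing $G$. The next lemma accounts for this choice.

**Lemma 10.** Fix $\eta\in(0,1)$. With probability at least $1-C_\eta e^{-c_\eta p}$, uniformly in $\theta$ and $\varepsilon$, every attack with $b(z)\ge\eta$ has $L<ps^2-0.04\,\eta ps$.

*Proof.* Fix $\beta\in[\eta,1]$ and $\zeta>0$. Let $\mathcal A$ be the compact set of values of $G$ with $|G|\le2\sqrt p$ for which some attack satisfies
$$b(z)\ge\eta,\qquad |b(z)-\beta|\le\zeta,\qquad L\ge ps^2-0.04\,\eta ps .$$
Assume $\mathcal A$ is nonempty. For such an attack, $|z|\le\sqrt{p/\eta}$ and $|N|\le3s\sqrt p$. Consequently,
$$|\Phi_\beta(N)-\Phi_{b(z)}(N)|\le C_\eta\zeta ps,\qquad|\nabla\Phi_\beta(N)|\le C_\eta s\sqrt p,\qquad\|\nabla^2\Phi_\beta\|\le4s .$$
For arbitrary $G$, reuse the attack belonging to a nearest point of $\mathcal A$. With $d=\mathrm{dist}(G,\mathcal A)$, this gives
$$\max_y\Phi_\beta(G+y)\ge ps^2-0.04\,\eta ps-C_\eta s\,(\zeta p+\sqrt p\,d+d^2).$$
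Take expectations and compare with Lemma 9:
$$0.05\,\eta p\le C_\eta\big(\zeta p+\sqrt p\,\mathbb Ed+\mathbb Ed^2\big).$$
For small $\zeta=\zeta(\eta)$, it follows that $\mathbb Ed^2\ge2c_\eta p$.

The transportation inequality of Talagrand (1996) bounds the squared 2-Wasserstein distance to the standard Gaussian by twice the relative entropy. Applied to the Gaussian conditioned on $\mathcal A$, it gives $\mathbb Ed^2\le2\log(1/\mathbb P(\mathcal A))$. Thus $\mathbb P(\mathcal A)\le e^{-c_\eta p}$. Take a union over a $\zeta$-net of values of $\beta$, and add $\mathbb P(|G|>2\sqrt p)\le e^{-p/2}$. $\square$

For $|v|\le\sqrt p$, the function $\psi(G+v)-|G|^2$ is $4s\sqrt p$-Lipschitz in $G$. Gaussian concentration therefore gives, for each $\zeta>0$,
$$\mathbb P\big(|\psi(G+v)-\mathbb E\psi(G+v)|>\zeta ps\big)\le Ce^{-c_\zeta p}. \tag{6}$$

**Dominance for bounded $s$.** Assume (5). On $\{|G|\le2\sqrt p\}$, every attack has $|z|\le C\sqrt p$, so $b(z)\ge\eta$ for a fixed $\eta>0$. Lemma 10 and (6) give $W\le-0.02\,\eta$ with probability tending to one.

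**Dominance for $s\to\infty$.** Take $\eta=10^{-4}$ and $t=\sqrt p/10$. Let $\mathcal B$ be the event that the conclusion of Lemma 10 fails or that one of the following fails:
$$|G|\le2\sqrt p,\qquad M\ge ps^2-0.02\,\eta ps,\qquad\psi(G\pm tu)\le ps^2+0.02\,ps .$$
By Lemma 5, Lemma 10 and (6), we have $\mathbb P(\mathcal B)\le Ce^{-2cp}$ for an absolute $c>0$. Hence $s\,\mathbb P(\mathcal B)\to0$ when $\varepsilon\le e^{cp}$.

Off $\mathcal B$, consider an attack with $L\ge M-p$. For large $s$ it must have $b(z)<\eta$, so $|g|\le\sqrt p/100$. By (2), $D\le0.07ps$, and so $|N|^2\ge ps^2-0.08ps$.

Since $|N\pm tu|^2\le\psi(G\pm tu)$, we get $2t|u\cdot N|\le0.1ps$, that is, $|u\cdot N|\le s\sqrt p/2$. The vectors $z$ and $N$ have the same component orthogonal to $u$, so
$$|z|^2\ge|N|^2-(u\cdot N)^2\ge ps^2/2 .$$
Lemma 8(ii) now applies.

**Failure at $\varepsilon=5^p$.** Take $\theta=(\varepsilon+\sqrt\varepsilon)\mathbf 1$ and use the attack that produces $N^*$. The event $|G|>\sqrt\varepsilon/2$ contributes $o(1)$ to $\mathbb E(L-M)$. Off that event there are two cases.

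If some $G_i>0$, then $|z|\ge2\varepsilon$ and $L-M\ge-a\sqrt M/\varepsilon$. This case contributes at least $-2a\sqrt p$.

If all $G_i<0$, which has probability at least $2^{-p-1}$, then $z_i\in[\sqrt\varepsilon/2,\sqrt\varepsilon]$ and $N_i^*\le-\varepsilon$ for every $i$. Hence $L-M\ge2\varepsilon|g|\ge2a\sqrt{\varepsilon/p}$.

Since $\sqrt5>2$, the total is positive for large $p$. $\square$

### A.5 Proof of Theorem 3

**Lemma 11.** Let $q=2$ and $\delta=\delta^\gamma$ with $0<\gamma\le1$. Under (5) with $s$ bounded, $\mathbb P(W\le-c)\to1$ for some $c>0$.

*Proof.* Divide all vectors and the budget by $\sqrt p$, keeping their names. Then $|G|\to1$ and $G\cdot\theta\to0$ in probability, while $\theta$ and $\varepsilon$ stay bounded. The vectors $\theta,G,y$ can be placed in $\mathbb R^3$, and $a/p\to1$. By continuity and compactness, it suffices to prove $|N-g|<1+\varepsilon$ when
$$|G|=1,\qquad G\perp\theta,\qquad|y|\le\varepsilon,\qquad b=\min\{1,\gamma/|z|,1/|z|^2\}.$$
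In this configuration $|g|\le1$ and $G\cdot z=G\cdot N$. Moreover,
$$|G-g|^2=1-b\,(2G\cdot z-b|z|^2),\qquad|N|^2=|y|^2+2G\cdot z-1 .$$
If $2G\cdot z>1$, then $|G-g|<1$, and the claim follows.

Otherwise $|N|\le\varepsilon$, so $|N-g|\le\varepsilon+1$. Equality would force $G\cdot z=\frac12$, $g=z$, $|z|=1$ and $N=-\varepsilon z$. This contradicts $G\cdot N=G\cdot z$. $\square$

**Part (a): dominance below $c_*p$.** By Lemma 11, we need only treat (5) with $s\to\infty$ and $\varepsilon/p\to c\in[0,c_*)$. Then $\varepsilon\sim s\sqrt p$ and $p/\varepsilon=o(\sqrt p)$.

Put $\xi=u\cdot G$, $\chi=|G|-\sqrt a$ and $\ell=|z|$. The pair $(\xi,\chi)$ has bounded moments of every order, and it converges in law to the pair that defines $\Psi$. From $|N|^2=|y|^2-|G|^2+2G\cdot z-2r\xi$ we obtain
$$|N|\le\varepsilon+\frac{G\cdot z-r\xi-|G|^2/2}{\varepsilon},\qquad\sqrt L\le|N|+|g|,\qquad|g|=\min(\ell,a/\ell). \tag{7}$$

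*Step 1: uniform integrability.* If $\ell\ge\varepsilon/2$, then $\sqrt L-\sqrt M\le2a/\varepsilon$. For $\ell\le\varepsilon/2$, use (7). The function $|G|\ell/\varepsilon+\min(\ell,a/\ell)$ increases up to $\sqrt a$ and is convex afterwards, so its maximum is at $\sqrt a$ or $\varepsilon/2$. In all cases,
$$\sqrt L-\sqrt M\le|\chi|+C|\xi|+(|G|\sqrt a+2a)/\varepsilon .$$
Also $\sqrt L+\sqrt M\le C\varepsilon(1+|G|/\sqrt p)$ and $\varepsilon=O(p)$. Thus $W_+$ is bounded in $L^2$.

*Step 2: attacks with $\ell\le\varepsilon/2$ and $L\ge M-p$.* By tightness, we may argue with $\xi$ and $\chi$ bounded. Such an attack has $\sqrt L\ge\varepsilon+(1-o(1))\sqrt p$.

By (7), $|g|\ge(\frac12-o(1))\sqrt p$, so $\ell=O(\sqrt p)$. Applying (7) again gives
$$|N|=\varepsilon+o(\sqrt p),\qquad|g|\sim\sqrt p,\qquad\ell\sim\sqrt p .$$
In particular $r=\varepsilon+O(\sqrt p)$, so such attacks occur only if $\lambda=1$.

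The inequality $|N-g|\le|N|-N\cdot g/|N|+|g|^2/(2|N|)$ now forces
$$z/\ell=-N/|N|+o(1)=u+o(1).$$
It follows that $G\cdot z=o(p)$. It also follows that $\sqrt L\le r$, because $\delta^+(z)$ is a nonnegative multiple of $z$ of length $o(r)$.

Define $x$ by $r=\varepsilon+\sqrt a-p/(2\varepsilon)+x$, and put $\nu=1+p/\varepsilon$. Then (7) gives
$$|N|\le\varepsilon-\xi-\frac p{2\varepsilon}+o(\nu),\qquad\ell\ge r-|N|\ge\sqrt a+x+\xi-o(\nu).$$
Also $|g|\le\sqrt a-(\sqrt a/\ell)(\ell-\sqrt a)_+$. Combining these bounds with $\sqrt L\le\min(r,|N|+|g|)$ yields
$$\sqrt L-\sqrt M\le-\frac p{2\varepsilon}-\chi+\min\big\{x,\ -\xi-(1-o(1))(x+\xi)_+\big\}+o(\nu).$$
Note that $\min\{x,-\xi-(x+\xi)_+\}=-\xi-|x+\xi|$. So the right side is at most $-p/(2\varepsilon)+U+o(\nu)$, where $U=(-\xi-|x+\xi|-\chi)_+$. Multiplying by $(\sqrt L+\sqrt M)/p\sim2\varepsilon/p$ gives
$$(L-M)/p\le-1+2cU+o(1).$$

*Step 3: conclusion.* An optimal attack not covered by Step 2 either has $W<-1$ or falls under Lemma 8(i). If $\lambda\ne1$, Step 1 then gives $\limsup\mathbb EW<0$.

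If $\lambda=1$, then $W\le-1+2cU+o_{\mathbb P}(1)$ in every case. Since $U$ is Lipschitz in $(\xi,\chi)$ uniformly in $x$,
$$\limsup\mathbb EW\le-1+2c\sup\Psi<0 .$$

**Part (a): failure above $c_*p$.** Let $c>c_*$ and choose $x$ with $2c\Psi(x)>1$. Take $\varepsilon=cp$ and $r=\varepsilon+\sqrt a-1/(2c)+x$.

The attack that produces $N^*$ has $u\cdot N^*=o_{\mathbb P}(\varepsilon)$. By (2), it gives $(L-M)/p=-1+o_{\mathbb P}(1)$.

The attack $y=-\varepsilon X/|X|$ has $\ell=\sqrt a+x+\xi+o_{\mathbb P}(1)$. It therefore gives
$$\sqrt L\ge r-|\delta^+(z)|=r-2(x+\xi)_++o_{\mathbb P}(1).$$
Taking the better of the two attacks, $W\ge-1+2cU-o_{\mathbb P}(1)$.

On $\{\xi\ge-|G|/2\}$ we have $|\theta+N^*|^2\ge3M/4$, so $W\ge-3$ by (2). The complementary event has exponentially small probability, and $W\ge-M/p$ always. Fatou's lemma gives $\liminf\mathbb EW\ge-1+2c\Psi(x)>0$.

**Part (b).** For every $q$, the risk of $\delta^0$ is at most $p+\varrho^2+2\varepsilon\,\mathbb E\|G\|_{q'}$.

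For $q<2$, take $\varepsilon=\varrho=\sqrt p$. Since $\mathbb E\|G\|_{q'}=o(\sqrt p)$, this bound is $(2+o(1))p$. Take $\theta=2\sqrt p\,e_1$ and $y=-\sqrt p\,e_1$. Then $b(z)\to\frac12$ and $L/p\to\frac52$ in probability.

For $2<q<\infty$, put $m'=(\mathbb E|G_1|^{q'})^{1/q'}<1$. Take $\varepsilon=Ap^{1/q}$, so that $\varrho=A\sqrt p$. The risk of $\delta^0$ is at most $p(1+A^2+2Am')$. Let $t=A-(1-m')/2$. Since $(\mathbb E|t+G_1|^q)^{1/q}-t\to0$ as $t\to\infty$, a large constant $A$ gives
$$\mathbb E|t+G_1|^q<A^q,\qquad(t+1)^2>1+A^2+2Am' .$$
For $\theta=(t+1)\mathbf 1$, the attacker can reach $z=\mathbf 1$ with probability tending to one. There $L/p\to(t+1)^2$.

Fatou's lemma finishes both cases. $\square$

### A.6 Proof of Theorem 4

**The exponent.** Put $\alpha=(|G|+u\cdot G)/\sqrt p$ and $\beta=(|G|-u\cdot G)/\sqrt p$. Their joint density on $(0,\infty)^2$ is proportional to
$$(\alpha+\beta)(\alpha\beta)^{(p-3)/2}e^{-p(\alpha+\beta)^2/8}.$$
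Up to normalization, this is a fixed positive integrable function times $e^{-(p-3)\mathcal I}$, where
$$\mathcal I(\alpha,\beta)=\frac{(\alpha+\beta)^2}8-\frac12\log(\alpha\beta)-\frac12 .$$
The function $\mathcal I$ is strictly convex, with minimum $0$ at $(1,1)$. Since $L^n$ norms converge to the essential supremum,
$$p^{-1}\log\mathbb P\big((\alpha,\beta)\in O\big)\to-\inf_O\mathcal I\qquad\text{for every nonempty open }O\subset(0,\infty)^2. \tag{8}$$
On $\{\alpha\le\gamma\}$, the minimum is at $\alpha=\gamma$ and $\beta(\gamma+\beta)=2$. This means $\beta=1/k=2k-\gamma$, and the minimum value is $I(\gamma)>0$. The minimizer corresponds to $|G|=k\sqrt p$ and $u\cdot G=-(k-\gamma)\sqrt p$, where $k>\gamma$.

**Achievability.** Let $\delta=\delta^\gamma$ and $\varepsilon\le e^{pI'}$, where $0<I'<I(\gamma)$. By Lemma 11, we may assume (5) with $s\to\infty$.

Choose $\gamma'\in(\gamma,1)$ with $I(\gamma')>I'$. Choose $A\ge1$ with $\mathbb P(|G|>A\sqrt p)\le e^{-pI(\gamma)}$. Put
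$$\mathcal B=\{\alpha<\gamma'\}\cup\{|G|>A\sqrt p\},\qquad\eta=\frac{\gamma'-\gamma}{4A}.$$
By (8), $s\,\mathbb P(\mathcal B)\to0$.

Suppose that, off $\mathcal B$, some attack has $L\ge M-p$ and $|z|<\eta s\sqrt p$. Then $\sqrt L\ge\varepsilon+|G|-o(\sqrt p)$, which implies $|y|\sim\varepsilon$. Also $|y+\theta|=|z-G|\le(\eta+o(1))\varepsilon$, so $y/|y|$ is within $3\eta$ of $-u$. Therefore
$$\sqrt L\le|y|+\frac{y\cdot(G-g)}{|y|}+\frac{|G-g|^2}{2|y|}\le\varepsilon-u\cdot G+(\gamma+3\eta A+o(1))\sqrt p .$$
The two bounds on $\sqrt L$ give $\alpha<\gamma'$ for large $p$, a contradiction. Lemma 8(ii) applies, and
$$\liminf p^{-1}\log T_2(\delta^\gamma)\ge I(\gamma). \tag{9}$$
Since $|G|/\sqrt p\to1$ in $L^2$, we also have $R_0(\delta^\gamma,0)/p\to(1-\gamma)^2$.

**The converse.** The following bound holds for every estimator and is not asymptotic.

**Proposition 12.** Let $p\ge3$, $0<\zeta\le1/16$, $x\ge0$ and $\Gamma>0$. Suppose that $|g(z_0)|\ge\Gamma$ at some point $z_0$. Suppose also that $\delta$ is minimax at every $\ell_2$ budget in $[0,T]$, where
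$$T\ge\max\Big\{\frac{\sqrt p}\zeta,\ \frac{2(x+\Gamma)^2}{\zeta\Gamma}\Big\}.$$
Then, with $C$ absolute,
$$\frac T{\log T}\;\mathbb P\big(G_1\le-x-\zeta\Gamma,\ \ |G|\le x+(1-3\zeta)\Gamma\big)\le\frac{Cp^2}{\zeta^2\Gamma}.$$

*Proof.* Translate so that $z_0=0$. Put $u_0=g(0)/|g(0)|$ and $\sigma=\zeta T/\sqrt p\ge1$.

*Step 1: the displacement is small on average.* Let $V$ be Gaussian with any mean and covariance $\Sigma\succeq\sigma^2I$. Write $V$ as $G$ plus an independent Gaussian parameter. Clean minimaxity gives $\mathbb E|G-g(V)|^2\le p$. Hence $g(V)$ is square integrable and
$$\mathbb E|g(V)|^2\le2\,\mathbb E[G\cdot g(V)].$$
Since $\mathbb E[G\mid V]=\Sigma^{-1}(V-\mathbb EV)$, Cauchy–Schwarz yields
$$\mathbb E|g(V)|^2\le4\operatorname{tr}\Sigma^{-1}\le4p/\sigma^2. \tag{10}$$

*Step 2: a joint prior on the mean and the budget.* Let $\theta=\frac T2u_0+\sigma G'$, where $G'$ is an independent standard Gaussian conditioned on $|G'|\le2\sqrt p$. The conditioning event has probability at least $3/4$. Give the attacker the budget $\varepsilon=r-x$, where $r=|\theta|$.

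The hypothesis on $T$ implies $x\le T/8$. Hence
$$r\ge3T/8,\qquad\varepsilon\in[T/4,T],\qquad u\cdot u_0\ge1-2\zeta,\qquad\mathbb EM\le4T^2 .$$
Every measurable attack satisfies $\mathbb E(L-M)\le0$ under this prior.

*Step 3: the estimator gains little against $N^*$.* Put $\omega=G/|G|$, $J=1+u\cdot\omega$ and $Z=\theta+N^*$. Fix $G$ and decompose $\theta=\theta_\perp+t\omega$ with $\theta_\perp\perp\omega$. Then
$$Z=\theta_\perp+\tau\omega,\qquad\tau=t+|\theta|-x+|G|,\qquad\partial\tau/\partial t=J .$$
Before the conditioning on $G'$, the variable $t$ is independent of $\theta_\perp$ and has density at most $1/(\sigma\sqrt{2\pi})$. On the conditioning event, $\tau$ is within $4\sigma\sqrt p$ of its value $\tau_0$ at $G'=0$. On that interval, $1/(\sigma\sqrt{2\pi})$ is at most $e^8\sqrt p$ times the $\mathcal N(\tau_0,p\sigma^2)$ density. Change variables from $t$ to $\tau$ and apply (10):
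$$\mathbb E\big[J|g(Z)|^2\big]\le Cp^{3/2}/\sigma^2 .$$

The variable $J/2$ has the $\mathrm{Beta}(\frac{p-1}2,\frac{p-1}2)$ law and is independent of $M$. For $p\ge4$ we have $\mathbb EJ^{-1}=(p-2)/(p-3)\le2$, and for $p=3$ the law is uniform. In either case,
$$\mathbb P(J<T^{-2})\le2T^{-2},\qquad\mathbb E[J^{-1};J\ge T^{-2}]\le2+\log T .$$
Let $L^*=|N^*-g(Z)|^2$, so that $(M-L^*)_+\le\min\{M,\,2\sqrt M|g(Z)|\}$. Splitting at $J=T^{-2}$ and using Cauchy–Schwarz gives
$$\mathbb E(M-L^*)_+\le8+2\big(4T^2(2+\log T)\big)^{1/2}\big(Cp^{3/2}/\sigma^2\big)^{1/2}\le C\zeta^{-1}p^2\log T. \tag{11}$$

*Step 4: the attack on $z_0$.* Let
$$\mathcal J=\{u\cdot G\le-x-\zeta\Gamma,\ \ |G|\le x+(1-3\zeta)\Gamma\}.$$
Its probability is the one in the statement. On $\mathcal J$,
$$|X|\le r+u\cdot G+\frac{|G|^2}{2r}\le r-x=\varepsilon,$$
so the attacker can produce $z=0$. The resulting error is
$$|\theta+g(0)|\ge r+(1-2\zeta)\Gamma\ge\varepsilon+|G|+\zeta\Gamma=\sqrt M+\zeta\Gamma .$$
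Hence $L-M\ge\zeta\Gamma T/2$ on $\mathcal J$. Use this attack on $\mathcal J$, and the one that produces $N^*$ elsewhere. By Step 2 and (11),
$$0\ge\tfrac12\zeta\Gamma T\,\mathbb P(\mathcal J)-C\zeta^{-1}p^2\log T .\qquad\square$$

The probability in Proposition 12 is positive. So a nonzero displacement at any point makes $T_2(\delta)$ finite, which proves (a).

Now suppose $R_0(\delta,0)\le(1-\gamma)^2p$. Minkowski's inequality gives $\mathbb E|g(G)|^2\ge\gamma^2p$, so $|g(z_0)|\ge\gamma\sqrt p$ at some point. The rule $\delta^\gamma$ also has such a point for large $p$.

Apply Proposition 12 with $\Gamma=\gamma\sqrt p$ and $x=(k-\gamma)\sqrt p$. For fixed $\zeta$, the required lower bound on $T$ is $O(\sqrt p)$. In the coordinates $(\alpha,\beta)$, the event in the proposition does not depend on $p$, and its interior contains points that tend to $(\gamma,1/k)$ as $\zeta\to0$. Use (8) and then let $\zeta\to0$. This gives, uniformly over all these estimators,
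$$T_2(\delta)\le e^{pI(\gamma)+o(p)} .$$

Together with (9), this proves (c) and the upper bound in (b). For the lower bound in (b), apply (9) to $\delta^{\gamma'}$ with $\gamma'\in(\gamma,1)$, which meets the clean-risk constraint for large $p$. Then let $\gamma'\downarrow\gamma$. $\square$
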